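# On the Convergence of a Modified Barrier Function Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*We extend Polyak's Modified Barrier Function Method (MBFM) to matrix inequalities, using a barrier built from the measured relative entropy. We treat convex semidefinite programs that have a nonempty bounded solution set and a Lagrange multiplier, and we allow any penalty parameters bounded away from zero. For semialgebraic data, in particular linear or quadratic data, the dual sequence has finite length and converges to a multiplier of maximal rank. No nondegeneracy is needed. For general convex data it can diverge. For linear and convex quadratic semidefinite programs with a strictly complementary solution, the dual error after $N$ steps is $O(e^{-\gamma\sqrt N})$ for every fixed penalty parameter. The order $\sqrt N$ is sharp, and linearly growing parameters give linear convergence.*

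## 1. Foundations

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$, Frobenius norm $|\cdot|$ and spectral norm $\|\cdot\|$. Our subject is the program

$$\text{(SDP)}\qquad \min f(x)\quad\text{subject to}\quad G(x)\succeq0,$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $G:\mathbb R^n\to\mathbb S^m$ is concave for the order $\succeq$. The program is *semialgebraic* if the graphs of $f$ and $G$ are semialgebraic. The main example is

$$\text{(QSDP)}\qquad f(x)=\tfrac12x^TQx+c^Tx,\qquad G(x)=\mathcal Ax-B,$$

with $Q\succeq0$ and $\mathcal A$ linear. We write $f^*$ for the optimal value, $L(x,\Lambda):=f(x)-\langle\Lambda,G(x)\rangle$ for the Lagrangian, and $d(\Lambda):=\inf_xL(x,\Lambda)$, $\Lambda\succeq0$, for the dual functional. The latter is concave, upper semicontinuous and at most $f^*$. Two assumptions are in force throughout.

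**Assumption A:** The set $S^*$ of optimal solutions is nonempty and bounded.

**Assumption B:** The set $M^*:=\{\Lambda\succeq0:d(\Lambda)=f^*\}$ of optimal multipliers is nonempty.

Slater's condition implies Assumption B, but we do not require it.

We use some facts on the matrix logarithm [4]. Its derivative at $Y\succ0$ is
$$J_Y(X)=\int_0^\infty(Y+tI)^{-1}X(Y+tI)^{-1}\,dt .$$
In an eigenbasis of $Y$, this map divides $X_{ij}$ by the logarithmic mean $(y_i-y_j)/(\log y_i-\log y_j)$ of the eigenvalues, read as $y_i$ if $y_i=y_j$. This mean lies between $y_i$ and $y_j$. Thus $J_Y$ is self-adjoint and positive definite, and $J_Y(Y)=I$. Operator concavity and the trace inequality give

$$\log X\preceq\log Y+J_Y(X-Y)\qquad(X\succ0),\tag{1}$$
$$\langle X,\log Y\rangle\le\sum_i\lambda_i(X)\log\lambda_i(Y)\qquad(X\succeq0),\tag{2}$$

with eigenvalues in decreasing order. The *Bregman distance* of $X\succeq0$ and $Y\succ0$ is
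$$\mathcal D(X,Y):=\operatorname{tr}(X\log X-X\log Y-X+Y)\ge0.$$

For $\Lambda\succ0$ and $k>0$ we define the *Modified Barrier Function* by

$$\mathcal F(x,\Lambda,k):=f(x)+\frac1k\Phi_\Lambda(kG(x)),\qquad \Phi_\Lambda(Z):=\sup_{Y\succ0}\big[-\langle Z,Y\rangle-\mathcal D(\Lambda,Y)\big].\tag{3}$$

Up to a constant, $\Phi_\Lambda(Z)$ is the measured relative entropy of $\Lambda$ with respect to $I+Z$, in the variational form of Berta, Fawzi and Tomamichel [3].

**Proposition 1.** *The function $\Phi_\Lambda$ is convex, closed and nonincreasing for $\succeq$. It is finite exactly where $I+Z\succ0$. On this set it is real analytic and strictly convex, and it tends to $+\infty$ at the boundary. The supremum in (3) is attained at the unique solution $Y\succ0$ of*

$$J_Y(\Lambda)=I+Z,\tag{4}$$

*and $\nabla\Phi_\Lambda(Z)=-Y$. If $\Lambda$ and $Z$ commute, then $Y=\Lambda(I+Z)^{-1}$ and $\Phi_\Lambda(Z)=-\langle\Lambda,\log(I+Z)\rangle$.*

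**Proof.** The first claim holds because $\Phi_\Lambda$ is a supremum of nonincreasing affine functions. Up to a constant, we maximize $\varphi(Y)=\langle\Lambda,\log Y\rangle-\langle I+Z,Y\rangle$. If $v^T(I+Z)v\le0$ for a unit vector $v$, then $\varphi(I+tvv^T)\to\infty$ as $t\to\infty$. If $I+Z\succ0$, then by (2) $\varphi(Y)\to-\infty$ whenever an eigenvalue of $Y$ tends to $0$ or $\infty$, so the maximum is attained.

By (1), $\varphi$ is the sum of $\lambda_m(\Lambda)\log\det Y$ and a concave function, so its Hessian is negative definite. Hence (4) characterizes the maximizer, and the implicit function theorem gives analyticity and the gradient formula. By (4) the gradient is injective, which gives strict convexity. A closed function with open domain tends to $+\infty$ at the boundary. The commuting case follows by substitution. ∎

Choose $\Lambda^0\succ0$ and penalty parameters $k^\nu\ge\kappa>0$. Iteration $\nu$ of the MBFM computes

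$$x^\nu\in\arg\min_x\mathcal F(x,\Lambda^\nu,k^\nu),\qquad\Lambda^{\nu+1}:=-\nabla\Phi_{\Lambda^\nu}(k^\nu G^\nu),\qquad\text{where }G^\nu:=G(x^\nu).$$

If $G$ and $\Lambda^0$ are diagonal, this is exactly Polyak's method [15].

**Proposition 2.** *A minimizer $x^\nu$ exists, and it also minimizes $L(\cdot,\Lambda^{\nu+1})$. Consequently*

$$d(X)\le d(\Lambda^{\nu+1})-\langle G^\nu,X-\Lambda^{\nu+1}\rangle\qquad\text{for all }X\succeq0.\tag{5}$$

**Proof.** Let $x^*\in S^*$. If the closed convex set $\{\mathcal F\le\mathcal F(x^*)\}$ were unbounded, it would contain a ray $x^*+tw$, $w\ne0$. Along this ray $G\succ-I/k^\nu$, so concavity forces $G\succeq G(x^*)\succeq0$ and $\|G\|\le\operatorname{tr}G=O(t)$. Inserting $Y=\Lambda/(1+\|Z\|)$ in (3) gives $\Phi_\Lambda(Z)\ge-\operatorname{tr}\Lambda\cdot\log(1+\|Z\|)$. So $f$ grows at most logarithmically along the ray and, being convex, does not increase. The ray then lies in $S^*$, a contradiction. Hence $x^\nu$ exists.

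For any $x$, the convexity of $f$, the concavity of $G$ and the monotonicity of $\Phi_{\Lambda^\nu}$ give, as $t\downarrow0$,
$$0\le\mathcal F(x^\nu+t(x-x^\nu))-\mathcal F(x^\nu)\le t\,[L(x,\Lambda^{\nu+1})-L(x^\nu,\Lambda^{\nu+1})]+o(t).$$
This proves the second claim, and (5) is the inequality $d(X)\le L(x^\nu,X)$. ∎

For scalar constraints, Polyak [15] proved convergence under regularity assumptions. Krumke [11], following the analysis of the exponential method in [18], removed them for the dual sequence of convex quadratic programs. He also obtained primal convergence for unique, strictly complementary solutions and a linear rate for linear programs. Theorems 1, 3 and 4 below are the semidefinite counterparts of his three theorems. Definition (3) is suggested by his Lemma 1, in which the new multiplier is the *second* argument of the Bregman distance. Such proximal steps are studied in [2], and general convex programs with scalar constraints in [9, 16].

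Earlier matrix versions of the MBFM apply a scalar function to $kG(x)$ and pair the result with $\Lambda$, see [10, 13]. The convergence theorems we know for them with bounded penalty parameters are local and need regularity assumptions. The exponential method of Doljansky and Teboulle [8] has a global theory, but it is not a barrier method and can be much slower than ours (Proposition 3). The quadratic Augmented Lagrangian method converges linearly under a dual growth condition [7], but its subproblems are not twice differentiable. To our knowledge, (3) gives the first modified barrier method for semidefinite programs that is proved to converge globally with an arbitrary fixed penalty parameter. The price is that $\Phi_\Lambda$ must be evaluated by solving (4). All subproblems are assumed to be solved exactly.

## 2. Convergence of the Dual Sequence

Below, $C$ and $\gamma$ denote positive constants that do not depend on the iteration index and may change from line to line. Put
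$$\delta_\nu:=f^*-d(\Lambda^\nu),\qquad T_N:=\sum_{\nu<N}k^\nu.$$
By Proposition 2, $\delta_\nu$ is finite for $\nu\ge1$. Let $\lambda_i$ be the eigenvalues of $\Lambda^{\nu+1}$ and $\ell_{ij}$ their logarithmic means. In an eigenbasis of $\Lambda^{\nu+1}$, equation (4) reads

$$(\Lambda^\nu-\Lambda^{\nu+1})_{ij}=k^\nu\ell_{ij}G^\nu_{ij}.\tag{6}$$

In this basis we define two residuals,
$$E_\nu:=\sum_{i,j}\ell_{ij}(G^\nu_{ij})^2,\qquad g_\nu:=|G^\nu(\Lambda^{\nu+1})^{1/2}|=\Big(\sum_{i,j}\lambda_i(G^\nu_{ij})^2\Big)^{1/2}.$$

**Lemma 1.** *We have*

$$\delta_\nu-\delta_{\nu+1}\ge k^\nu E_\nu,\tag{7}$$
$$\mathcal D(X,\Lambda^\nu)-\mathcal D(X,\Lambda^{\nu+1})\ge k^\nu\,[d(X)-d(\Lambda^{\nu+1})]\qquad(X\succeq0).\tag{8}$$

**Proof.** For (7), take $X=\Lambda^\nu$ in (5) and use (6). Since $k^\nu G^\nu=J_{\Lambda^{\nu+1}}(\Lambda^\nu-\Lambda^{\nu+1})$, self-adjointness and (1) give

$$k^\nu\langle G^\nu,\Lambda^{\nu+1}\rangle=\operatorname{tr}\Lambda^\nu-\operatorname{tr}\Lambda^{\nu+1},\qquad k^\nu G^\nu\succeq\log\Lambda^\nu-\log\Lambda^{\nu+1}.\tag{9}$$

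Hence the left side of (8) is at least $-k^\nu\langle G^\nu,X-\Lambda^{\nu+1}\rangle$, and (5) applies. ∎

**Lemma 2.** *Let $\hat\Lambda\in M^*$. Then $\delta_N\le\mathcal D(\hat\Lambda,\Lambda^0)/T_N$. The sequences $(\Lambda^\nu)_\nu$ and $(x^\nu)_\nu$ are bounded. Every cluster point of $(\Lambda^\nu)_\nu$ lies in $M^*$ and has maximal rank there.*

**Proof.** Sum (8) with $X=\hat\Lambda$ and use that $\delta_\nu$ is nonincreasing. This gives the first bound, and also $\mathcal D(\hat\Lambda,\Lambda^\nu)\le\mathcal D(\hat\Lambda,\Lambda^0)$. By (2), $\mathcal D(\hat\Lambda,\Lambda^\nu)$ is at least the sum of the scalar distances $\mathcal D(\lambda_i(\hat\Lambda),\lambda_i(\Lambda^\nu))$. So each $\lambda_i(\Lambda^\nu)$ is bounded, and it is bounded away from zero if $\lambda_i(\hat\Lambda)>0$. As $\hat\Lambda$ is arbitrary and $d$ is upper semicontinuous, the claim on cluster points follows.

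By Proposition 2 and (9),

$$f(x^\nu)=f^*-\delta_{\nu+1}+\langle G^\nu,\Lambda^{\nu+1}\rangle\le f^*+(\operatorname{tr}\Lambda^\nu-\operatorname{tr}\Lambda^{\nu+1})/k^\nu.\tag{10}$$

Thus all $x^\nu$ lie in the closed convex set $\{f\le f^*+C,\ G\succeq-I/\kappa\}$. A ray in this set that starts in $S^*$ stays in $S^*$, so the set is bounded. ∎

If $\delta_\nu=0$ for some $\nu\ge1$, then (6) and (7) show that the dual sequence is constant from then on. In proving its convergence and speed we may therefore assume $\delta_\nu>0$ for all $\nu$.

For scalar constraints the proof would now be finished, because $\mathcal D(\hat\Lambda,\cdot)$ tends to zero along any sequence converging to $\hat\Lambda$. This is false for matrices, cf. [8, 14]. An eigenvalue $\varepsilon$ whose eigenvector makes an angle $\phi$ with $\ker\hat\Lambda$ contributes about $\phi^2\log(1/\varepsilon)$. For the same reason, the weights $\ell_{ij}$ in $E_\nu$ can be far smaller than the weights $\lambda_i$ in $g_\nu$. The key observation is that the barrier update makes $G^\nu_{ij}$ small whenever this happens.

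**Lemma 3.** *For all $\nu\ge1$ and $\tau\ge0$,*
$$g_\nu^2\le(1+\tau)E_\nu+Ce^{-\tau/2}.$$
*In particular, $g_\nu^4\le CE_\nu\le C\delta_\nu$.*

**Proof.** Fix $i,j$, and put $r=|\log(\lambda_i/\lambda_j)|$ and $\mu=\max(\lambda_i,\lambda_j)$. Then $\ell_{ij}=\mu(1-e^{-r})/r\ge\mu/(1+r)$, with $\ell_{ij}=\mu$ if $r=0$. So the pairs with $r\le\tau$ contribute at most $(1+\tau)E_\nu$ to $g_\nu^2$.

If $r>\tau$, then $i\ne j$. Using $\Lambda^\nu\succeq0$ and (6) for the entries $ij$, $ii$ and $jj$, we get
$$k^\nu\ell_{ij}|G^\nu_{ij}|=|\Lambda^\nu_{ij}|\le(\Lambda^\nu_{ii}\Lambda^\nu_{jj})^{1/2}\le(1+k^\nu\|G^\nu\|)\,\mu e^{-r/2}.$$
Hence $|G^\nu_{ij}|\le(1/\kappa+\|G^\nu\|)(1+r)e^{-r/2}\le Ce^{-\tau/4}$ by Lemma 2. This proves the first claim.

For the second, take $\tau=\log(1/E_\nu)$ if $0<E_\nu<1$. The other cases are trivial, since $g_\nu$ is bounded and vanishes when $E_\nu$ does. Finally, $E_\nu\le\delta_\nu/\kappa$ by (7). ∎

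Suppose that $g_\nu\ge\gamma\delta_{\nu+1}^\theta$ for large $\nu$, with some $\theta<1$. Then Lemma 3 with $\tau=4\log(1/\delta_{\nu+1})$ gives

$$E_\nu\ge\gamma\,\frac{\delta_{\nu+1}^{2\theta}}{\log(1/\delta_{\nu+1})}\qquad\text{for large }\nu.\tag{11}$$

To find such a $\theta$ we use three facts from real algebraic geometry [5, 19]:

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of small $\varepsilon>0$ is a convergent power series in $\varepsilon^{1/p}$ for some integer $p\ge2$.

**Lemma 4.** *If* (SDP) *is semialgebraic, there are $\theta\in(0,1)$ and $a>0$ such that, for large $\nu$,*
$$g_\nu\ge\gamma\delta_{\nu+1}^\theta\qquad\text{and}\qquad\operatorname{dist}(\Lambda^\nu,M^*)\le C\delta_\nu^a.$$

**Proof.** We adapt Kurdyka's argument [12]. Let $\Sigma$ be the set of pairs $(x,U)\in\mathbb R^n\times\mathbb S^m$ in a large closed ball such that $x$ minimizes $L(\cdot,U^2)$. It is compact and semialgebraic, and it contains all pairs $(x^\nu,(\Lambda^{\nu+1})^{1/2})$. The values of $f^*-L(x,U^2)$ on $\Sigma$ form a semialgebraic set containing every $\delta_{\nu+1}$, and hence an interval $(0,\varepsilon_0)$.

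For each such $\varepsilon$, select semialgebraically a minimizer $(x(\varepsilon),U(\varepsilon))$ of $|G(x)U|$ among the points of $\Sigma$ with value $\varepsilon$. For small $\varepsilon$, the curve $U$ is differentiable and $|U'(\varepsilon)|\le C\varepsilon^{1/p-1}$. The function
$$\eta\mapsto L(x(\varepsilon),U(\eta)^2)-(f^*-\eta)$$
is nonnegative and vanishes at $\eta=\varepsilon$, so its derivative vanishes there. This means $1=2\operatorname{tr}[G(x(\varepsilon))U(\varepsilon)U'(\varepsilon)]$. Therefore $|G(x(\varepsilon))U(\varepsilon)|\ge\gamma\varepsilon^{1-1/p}$, which is the first claim.

For large $R$, the function $\varepsilon\mapsto\max\{\operatorname{dist}(X,M^*):X\succeq0,\ |X|\le R,\ d(X)\ge f^*-\varepsilon\}$ is semialgebraic. By compactness it tends to zero as $\varepsilon\downarrow0$, so it is $O(\varepsilon^a)$. ∎

The next estimate controls steps with very large penalty parameters.

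**Lemma 5.** $|\Lambda^{\nu+1}-\Lambda^\nu|\le C\operatorname{dist}(\Lambda^\nu,M^*)^{1/4}$.

**Proof.** Let $P$ be the point of $M^*$ nearest to $\Lambda^\nu$ and put $\rho=|P-\Lambda^\nu|>0$. Both are bounded in $\nu$. By (5), $\langle G^\nu,P-\Lambda^{\nu+1}\rangle\le0$, and by (4) this says
$$\langle J_{\Lambda^{\nu+1}}(\Lambda^\nu),P\rangle\le\operatorname{tr}(P+\Lambda^\nu-\Lambda^{\nu+1}).$$
Put $Y=\Lambda^{\nu+1}+\sqrt\rho\,I$. The integral defining the left side has a nonnegative integrand. Dropping the range $t<\sqrt\rho$ bounds it from below by
$$\langle J_Y(\Lambda^\nu),P\rangle\ge\langle J_Y(P),P\rangle-\sqrt\rho\,|P|\ge\frac{|P-Y|^2}{\|Y\|}+\operatorname{tr}(2P-Y)-\sqrt\rho\,|P|.$$
Here we used that the eigenvalues of $J_Y$ lie in $[1/\|Y\|,1/\sqrt\rho]$ and that $J_Y(Y)=I$. Together the two displays give $|P-Y|^2\le C\sqrt\rho$. The triangle inequality completes the proof. ∎

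We can now prove the main result.

**Theorem 1.** *Let* (SDP) *be semialgebraic. For every $\Lambda^0\succ0$ and all penalty parameters $k^\nu\ge\kappa>0$, the dual sequence converges to an optimal multiplier $\Lambda^*$ of maximal rank. Moreover, for some $\alpha>0$ and all large $N$,*

$$|\Lambda^N-\Lambda^*|\le\sum_{\nu\ge N}|\Lambda^{\nu+1}-\Lambda^\nu|\le C\delta_N^\alpha\le CT_N^{-\alpha}.\tag{12}$$

**Proof.** Take $\theta$ and $a$ from Lemma 4, and let $0<\alpha<\min(1-\theta,a/4)$. By (11), $\sqrt{E_\nu}\ge\gamma\delta_{\nu+1}^{1-\alpha}$ for large $\nu$. If $\delta_{\nu+1}\ge\delta_\nu/2$, then (6), (7) and the concavity of $t^\alpha$ give
$$|\Lambda^{\nu+1}-\Lambda^\nu|\le Ck^\nu\sqrt{E_\nu}\le C\frac{\delta_\nu-\delta_{\nu+1}}{\sqrt{E_\nu}}\le C\frac{\delta_\nu-\delta_{\nu+1}}{\delta_\nu^{1-\alpha}}\le C(\delta_\nu^\alpha-\delta_{\nu+1}^\alpha).$$
If $\delta_{\nu+1}<\delta_\nu/2$, then Lemmas 4 and 5 give $|\Lambda^{\nu+1}-\Lambda^\nu|\le C\delta_\nu^\alpha\le C(\delta_\nu^\alpha-\delta_{\nu+1}^\alpha)$. Now sum over $\nu\ge N$ and apply Lemma 2. ∎

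The summation is the usual Łojasiewicz technique [1], of which scaled versions for Bregman methods are developed in [6]. Lemma 3 is what makes it applicable here.

In contrast to the scalar case, convexity alone is not enough.

**Theorem 2.** *There are a convex Lipschitz function $f$ on $\mathbb S^4$, a matrix $\Lambda^0\succ0$ and an unbounded sequence $k^\nu\ge1$ with the following property. The program $\min\{f(X):X\succeq0\}$ satisfies Assumptions A and B, but the dual sequence does not converge.*

**Proof.** *A curve of multipliers.* For large $t$ and $i=1,2$ put
$$y_1=\tfrac12+\tfrac14\sin\log t,\quad y_2=1-y_1,\quad n_i=(3+\log y_i+e^{-t})^{1/2},\quad w_i=(-n_i,e^t)^T.$$
Then $1.6\le n_i^2\le2.8$, the derivatives $\dot y_i,\dot n_i$ tend to zero, and $\dot y_i/y_i-2n_i\dot n_i=e^{-t}$. Let $\Lambda(t)$ be block diagonal with the two blocks
$$y_i\exp(-w_iw_i^T)=y_i\frac{z_iz_i^T}{|z_i|^2}+y_ie^{-|w_i|^2}\frac{w_iw_i^T}{|w_i|^2},\qquad z_i=(1,n_ie^{-t})^T.$$
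This curve is positive definite, bounded and Lipschitz, and it has no limit.

The derivative $V(t)$ of $\log\Lambda(t)$ has the blocks $(\dot y_i/y_i)I-\dot w_iw_i^T-w_i\dot w_i^T$. For $s\ge0$ put $b_i=n_i(t+s)e^{-s}$. Direct multiplication gives
$$h(s):=\langle V(t),\Lambda(t+s)\rangle=e^{-t}+2\sum_iy_i(t+s)\,b_i\,[n_i(t)+\dot n_i(t)-b_i]+r,$$
where $r$ and $\partial r/\partial s$ are $O(e^{-2(t+s)})$. Also $h(0)=\frac d{dt}\operatorname{tr}\Lambda(t)=o(e^{-t})$.

For $s\le\frac12$ we have, uniformly as $t\to\infty$,
$$h'(s)=2e^{-s}(2e^{-s}-1)\sum_iy_i(t)n_i(t)^2+o(1)\ge0.3.$$
For $s\ge\frac12$ the square bracket is at least $\sqrt{1.6}-\sqrt{2.8/e}-o(1)\ge0.2$, so $h(s)\ge e^{-t}$. Hence there is a $t_0$ such that

$$\langle V(t),\Lambda(t+s)-\Lambda(t)\rangle\ge\tfrac12e^{-t}\min(s,1)\qquad(t\ge t_0,\ s\ge0).\tag{13}$$

*Discretization.* Fix $K$ with $|\Lambda(t+s)-\Lambda(t)|\le K\min(s,1)$. Choose $t_0<t_1<\dots\to\infty$, and put $\Lambda^\nu=\Lambda(t_\nu)$ and $Z_\nu=J_{\Lambda^{\nu+1}}(\Lambda^\nu-\Lambda^{\nu+1})$. Since $V=J_\Lambda(\dot\Lambda)$, a sufficiently fine subdivision of each unit interval ensures
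$$\big|Z_\nu/(t_{\nu+1}-t_\nu)+V(t_{\nu+1})\big|\le e^{-t_{\nu+1}}/(4K).$$
The sequence $(\Lambda^\nu)_\nu$ has no limit. By (13) there are $\beta_\nu>0$ with $\langle Z_\nu,\Lambda^{\mu+1}-\Lambda^{\nu+1}\rangle\le-\beta_\nu$ for all $\mu>\nu$.

*The program.* Put $a_\nu=\beta_\nu/k^\nu$ and $X^\nu=Z_\nu/k^\nu$. The inequality
$$\langle X^\nu,\Lambda^{\mu+1}-\Lambda^{\nu+1}\rangle\le a_\mu-a_\nu$$
holds for $\mu>\nu$ by the choice of $\beta_\nu$. It holds for $\mu<\nu$ if the parameters $k^\nu\ge\nu+1$ are chosen successively large enough. Therefore
$$f(X):=\sup_\mu\,[\langle\Lambda^{\mu+1},X\rangle-a_\mu]$$
is convex and Lipschitz, and $\Lambda^{\nu+1}\in\partial f(X^\nu)$.

By construction $I+Z_\nu=J_{\Lambda^{\nu+1}}(\Lambda^\nu)\succ0$, so $\nabla\Phi_{\Lambda^\nu}(k^\nu X^\nu)=-\Lambda^{\nu+1}$. Thus $X^\nu$ is the unique minimizer of $\mathcal F(\cdot,\Lambda^\nu,k^\nu)$, and the MBFM generates $(\Lambda^\nu)_\nu$. Assumption A follows from $f(X)\ge\langle\Lambda^1,X\rangle-a_0$, and Assumption B from Slater's condition. ∎

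## 3. Convergence Properties of the Primal Sequence

A solution $x^*$ is called *strictly complementary* if $\operatorname{rank}G(x^*)+\operatorname{rank}\hat\Lambda=m$ for some $\hat\Lambda\in M^*$. Since $G(x^*)\Lambda=0$ for all $\Lambda\in M^*$, every multiplier of maximal rank can then serve as $\hat\Lambda$. As in [18], we also consider the averages $\bar x^N:=T_N^{-1}\sum_{\nu<N}k^\nu x^\nu$. Parts (a) and (b) below do not need semialgebraic data.

**Theorem 3.**

(a) *We have $f(x^\nu)\to f^*$ and $G(x^\nu)\Lambda^{\nu+1}\to0$. If $k^\nu\to\infty$, then $\operatorname{dist}(x^\nu,S^*)\to0$.*

(b) *We have $G(\bar x^N)\succeq-(C/T_N)I$ and $|f(\bar x^N)-f^*|\le C/T_N$. Hence $\operatorname{dist}(\bar x^N,S^*)\to0$.*

(c) *For* (QSDP), *suppose that $Q\succ0$, or that the solution is unique and strictly complementary. Then $(x^\nu)_\nu$ converges to the solution $x^*$, and $|x^\nu-x^*|\le C\delta_\nu^{\alpha}$ for some $\alpha>0$ and all large $\nu$.*

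**Proof.** (a) By Lemma 3, $g_\nu\to0$, so $G^\nu\Lambda^{\nu+1}\to0$. The equality in (10) gives $f(x^\nu)\to f^*$. Since $G^\nu\succ-I/k^\nu$, all cluster points of the bounded sequence $(x^\nu)_\nu$ are feasible if $k^\nu\to\infty$.

(b) By concavity and (9), $T_NG(\bar x^N)\succeq\log\Lambda^0-\log\Lambda^N\succeq-CI$. By convexity and (10), $f(\bar x^N)\le f^*+\operatorname{tr}\Lambda^0/T_N$. For $\hat\Lambda\in M^*$ we also have $f(\bar x^N)\ge f^*+\langle\hat\Lambda,G(\bar x^N)\rangle\ge f^*-C/T_N$.

(c) Consider first any instance of (QSDP) and any $x^*\in S^*$. With $\Lambda^*$ from Theorem 1, the optimality conditions give

$$Q(x^\nu-x^*)=\mathcal A^*(\Lambda^{\nu+1}-\Lambda^*),\qquad(\mathcal A(x^\nu-x^*))\Lambda^*=G^\nu\Lambda^*.\tag{14}$$

Let $\mathcal N:=\{y:Qy=0,\ (\mathcal Ay)\Lambda^*=0\}$. The distance of a vector from the kernel of a linear map is bounded by a multiple of the norm of its image. So

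$$\operatorname{dist}(x^\nu-x^*,\mathcal N)\le C(|\Lambda^{\nu+1}-\Lambda^*|+g_\nu)\to0.\tag{15}$$

In view of (12) and Lemma 3, it remains to show $\mathcal N=\{0\}$. This is clear if $Q\succ0$. Otherwise $G(x^*)$ is positive definite on $\ker\Lambda^*$. For $y\in\mathcal N$ the matrix $\mathcal Ay$ is supported on $\ker\Lambda^*$, so $x^*+ty$ is feasible for small $t$. Moreover $f(x^*+ty)=f^*+t\langle\mathcal Ay,\Lambda^*\rangle=f^*$. Uniqueness gives $y=0$. ∎

We leave open whether, for fixed $k$, the cluster points of $(x^\nu)_\nu$ are feasible for every instance of (QSDP).

## 4. Speed of Convergence for Linear and Quadratic Semidefinite Programs

Under strict complementarity the exponent in Lemma 4 can be taken to be $1/2$. Neither the primal nor the dual solution has to be unique.

**Lemma 6.** *If* (QSDP) *has a strictly complementary solution $x^*$, then $g_\nu\ge\gamma\sqrt{\delta_{\nu+1}}$ for large $\nu$.*

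**Proof.** Write $\Lambda,G,g,\delta$ for $\Lambda^{\nu+1},G^\nu,g_\nu,\delta_{\nu+1}$. Partition matrices according to the range (index 1) and kernel (index 2) of $\Lambda^*$. The only nonzero block of $G(x^*)$ is $G(x^*)_{22}\succ0$, and $\Lambda_{11}\to\Lambda^*_{11}\succ0$.

We start with a square-root error bound of the type in [17]. Since $x^\nu$ minimizes the quadratic function $L(\cdot,\Lambda)$,
$$\delta=\langle G(x^*),\Lambda\rangle+\tfrac12(x^\nu-x^*)^TQ(x^\nu-x^*).$$
Hence $\operatorname{tr}\Lambda_{22}=O(\delta)$ and $\Lambda_{21}=O(\sqrt\delta)$, and (14) gives $\mathcal A^*(\Lambda-\Lambda^*)=O(\sqrt\delta)$. It follows that $\mathcal A^*\operatorname{diag}(\Lambda_{11}-\Lambda_{11}^*,0)=O(\sqrt\delta)$. So there is a symmetric $W=O(\sqrt\delta)$ such that $P:=\operatorname{diag}(\Lambda_{11}-W,0)$ satisfies $\mathcal A^*P=\mathcal A^*\Lambda^*$. For large $\nu$ we have $P\succeq0$ and $G(x^*)P=0$, so $P\in M^*$. Now (5) yields

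$$\delta\le\langle G,\Lambda-P\rangle=\langle G_{11},W\rangle+2\operatorname{tr}(G\Lambda)_{22}-\langle G_{22},\Lambda_{22}\rangle.\tag{16}$$

For the last term, use (15) to write $x^\nu-x^*=y+z$ with $y\in\mathcal N$ and $z\to0$. The matrix $\mathcal Ay$ has only a $22$-block, so by (14)
$$\langle(\mathcal Ay)_{22},\Lambda_{22}\rangle=\langle\mathcal Ay,\Lambda-\Lambda^*\rangle=y^TQ(x^\nu-x^*)=0.$$
Thus $\langle G_{22},\Lambda_{22}\rangle=\langle G(x^*+z)_{22},\Lambda_{22}\rangle\ge0$ for large $\nu$.

For the middle term, Cauchy–Schwarz gives $|\operatorname{tr}(G\Lambda)_{22}|\le g\,(\operatorname{tr}\Lambda_{22})^{1/2}=O(g\sqrt\delta)$. For the first term, $G\Lambda=O(g)$ and $G=O(1)$ give
$$G_{21}=[(G\Lambda)_{21}-G_{22}\Lambda_{21}]\Lambda_{11}^{-1}=O(g+\sqrt\delta),$$
$$G_{11}=[(G\Lambda)_{11}-G_{12}\Lambda_{21}]\Lambda_{11}^{-1}=O(g+\delta).$$
So (16) implies $\delta\le C\sqrt\delta\,(g+\delta)$, and the claim follows because $\delta\to0$. ∎

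**Theorem 4.** *Let* (QSDP) *have a strictly complementary solution.*

(a) *For all $k^\nu\ge\kappa>0$, in particular for every constant parameter, $\delta_N\le Ce^{-\gamma\sqrt N}$.*

(b) *If $\liminf k^\nu/\nu>0$, then $\delta_N\le Ce^{-\gamma N}$.*

(c) *If $k^\nu/\nu\to\infty$, then $\delta_N^{1/N}\to0$.*

*The same statements hold for $|\Lambda^N-\Lambda^*|$ and, if the solution is unique, for $|x^N-x^*|$.*

**Proof.** Put $u_\nu=\log(1/\delta_\nu)$, so that $u_\nu\to\infty$. By Lemma 6, (11) holds with $\theta=1/2$. Together with (7), this gives a constant $\gamma_0>0$ such that

$$u_{\nu+1}-u_\nu\ge\log(1+\gamma_0k^\nu/u_{\nu+1})\qquad\text{for large }\nu.\tag{17}$$

Hence eventually $u_{\nu+1}^2-u_\nu^2\ge u_{\nu+1}(u_{\nu+1}-u_\nu)\ge\gamma_0\kappa/2$, which proves (a).

Now let $k^\nu\ge\sigma(\nu+1)$ for large $\nu$, and let $M>0$ satisfy $\log(1+\gamma_0\sigma/M)\ge M$. By (17), either $u_{\nu+1}>M(\nu+1)$ or $u_{\nu+1}\ge u_\nu+M$. Induction gives $u_N\ge MN-C$. In case (b) some $M>0$ is admissible, and in case (c) every $M$ is. The last assertion follows from (12) and Theorem 3(c). ∎

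For linear programs a fixed parameter already gives linear convergence [11]. Our last result shows that this does not carry over to matrices, so that Theorem 4(a) is sharp. It also compares the MBFM with the exponential method [8], whose update is $\Lambda^{\nu+1}=\exp(\log\Lambda^\nu-k^\nu G^\nu)$.

**Proposition 3.** *Consider $\min\{-x:\operatorname{diag}(-x,1-x)\succeq0\}$ with constant $k$ and a nondiagonal $\Lambda^0\succ0$. For the MBFM, $e^{-C\sqrt N}\le\delta_N\le e^{-\gamma\sqrt N}$ for large $N$. For the exponential method, $N^2\delta_N$ tends to a positive limit.*

**Proof.** Here $\operatorname{tr}\Lambda^\nu=1$ and $\delta_\nu=\Lambda^\nu_{22}$ for $\nu\ge1$, and $\Lambda^*=\operatorname{diag}(1,0)$. Theorem 4(a) gives the upper bound.

For large $\nu$ write $\Lambda^\nu=\varepsilon_\nu I+(1-2\varepsilon_\nu)v_\nu v_\nu^T$ with $v_\nu=(\cos\phi_\nu,\sin\phi_\nu)^T$, where $\varepsilon_\nu\le\delta_\nu$ and $\phi_\nu\to0$. By (6), $\Lambda^\nu$ is diagonal whenever $\Lambda^{\nu+1}$ is. Hence no iterate is diagonal, and $\phi_\nu\ne0$. The off-diagonal entry of (6) reads
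$$(1-2\varepsilon_\nu)\sin2(\phi_\nu-\phi_{\nu+1})=k\,\ell_{12}\sin2\phi_{\nu+1}.$$
By the upper bound, $\ell_{12}\le C/\log(1/\varepsilon_{\nu+1})\le C/\sqrt\nu$. Thus $|\phi_\nu|\le(1+C/\sqrt\nu)|\phi_{\nu+1}|$, and so $\delta_N\ge(1-2\varepsilon_N)\sin^2\phi_N\ge e^{-C\sqrt N}$.

For the exponential method, $\Lambda^N$ is $\exp(\log\Lambda^0-kN\operatorname{diag}(0,1))$ divided by its trace. Its small eigenvalue decays exponentially, and $kN\phi_N\to b:=(\log\Lambda^0)_{12}\ne0$. Hence $N^2\delta_N\to b^2/k^2$. ∎
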